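# Learning with non-trivial savings from multiparty discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Servedio and Tan asked which circuit lower bound techniques can be turned into learning algorithms that beat the $2^n$ cost of memorization. We show that the multiparty discrepancy method can, in the most demanding version of their model: our learner is deterministic and uses only equivalence queries. Suppose that $k$ players have known, disjoint blocks of $\sigma,2\sigma,\dots,2^{k-1}\sigma$ input bits on their foreheads. We learn every function whose discrepancy is at least $\gamma$ under all distributions in time $\mathrm{poly}(n)\cdot 2^{n-\sigma}(9/\gamma)^{2^{k+2}}$. The factor $2^{n-\sigma}$ is optimal. For circuit classes we prove the following.

1. For every constant $d$, depth-three majority circuits with bottom fan-in $d$ and size $2^{c_dn}$, for a suitable $c_d>0$, are deterministically learnable in time $\mathrm{poly}(n)\cdot2^{n-n/2^{d+1}}$. The middle gates may be arbitrary symmetric or threshold gates. For depth-two circuits of size $2^{o(n)}$ with a majority gate on top, the time is $2^{o(n)}$.
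2. Polynomial-size circuits with a majority gate on top, then a layer of symmetric or threshold gates, then $\mathsf{AC}^0$, are learnable in randomized time $2^{n-n^{1-o(1)}}$.
3. De Morgan formulas of size $n^{3-\varepsilon}$ are learnable in randomized time $2^{n-\Omega(n^{\varepsilon/16})}$.

We also observe that polynomial-size monotone circuits and logarithmic-depth monotone formulas admit no non-trivial savings, assuming subexponentially secure pseudorandom functions in $\mathsf{NC}^1$. This settles the four classes that Servedio and Tan listed as open: two positively, and two negatively under that assumption.

## 1 Introduction

Any function on $\{0,1\}^n$ can be learned in time $\mathrm{poly}(n)\cdot 2^n$ by writing down counterexamples. Servedio and Tan [ST17] proposed measuring progress on hard distribution-free learning problems by the *savings* $s(n)$ in a running time of $2^{n-s(n)}$. They obtained non-trivial savings from two lower bound techniques, random restrictions and Nečiporuk's method, and asked which other techniques could be used.

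An important technique missing from their list is the multiparty discrepancy method of Babai, Nisan and Szegedy [BNS92]. It is the standard tool for circuits that have two layers of counting gates above a layer of nonlinear gates. It gives exponential lower bounds for depth-three majority circuits of small bottom fan-in [HG91]. It also gives $n^{\Omega(\log n)}$ lower bounds when the bottom fan-in is unrestricted, or when the bottom layer is replaced by $\mathsf{AC}^0$ [RW93, Vio07].

The method seems poorly suited to a learner that cannot choose its examples. It works by multiplying the values of a function over the $2^k$ corners of a combinatorial box. With membership queries a learner can ask for the corners it needs. With equivalence queries it sees only points chosen by an adversary who knows its current hypothesis.

**This work.** We show that adversarial counterexamples suffice. The Cauchy–Schwarz argument of [BNS92] can be carried out online, deterministically, and with little work per counterexample.

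**A two-player example.** View the target as a $\pm1$ matrix. Let $P$ be the sum, over all $2\times2$ submatrices made up of past counterexamples, of the product of the four labels. A new counterexample $x$ with label $y$ adds $y\cdot A(x)$ to $P$, where $A(x)$ depends only on earlier labels. If the learner predicts the sign of $A(x)$, then no counterexample increases $P$, so $P\le0$ at all times. Now suppose that the target correlates with some rectangle under every distribution. Two applications of Cauchy–Schwarz show that $P>0$ once the counterexamples are dense enough. Hence they never become that dense.

This bounds the number of mistakes but not the running time, because $A(x)$ has too many terms. We therefore pair points only inside bins of small capacity. Positivity survives this change, and the number of terms in $A(x)$ then depends only on the discrepancy and the number of players.

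**Relation to previous work.** The closest work is that of Karchmer [Kar24], who turned number-on-forehead protocols into randomized learners *with membership queries*. He obtains savings of about $n/(d+1)$ for circuits with sublinearly many degree-$d$ polynomial threshold gates, and he names the removal of membership queries as a goal. Our savings are smaller as a function of $d$. On the other hand, we use neither membership queries nor randomness, and we allow a majority of exponentially many gates. The general conversion of natural proofs into learners in [CIKK16] also uses membership queries.

Kabanets et al. [KKL+20] PAC learn subquadratic formulas of parities in time $2^{O(n/\log n)}$. They leave open non-trivial learning for more general leaf gates of low communication. Chen, Fatehpuria, Patel and Servedio [CFPS26] obtain linear savings in our model for polynomial-size depth-three AND/OR circuits, a class incomparable with those of Theorem 2. To our knowledge, no non-trivial savings without membership queries had been established for depth-three majority circuits, even with bottom fan-in two.

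Repeatedly pairing examples that agree on a key goes back to Blum, Kalai and Wasserman [BKW03], and was applied under arbitrary distributions in [KMV08]. Esfandiari and Hajiaghayi [EH27] use it to agnostically PAC learn compositions of halfspaces in time $2^{O(n/\log\log n)}$. They expand functions into linear phases, and one of their algorithms sums over pairs within bins to obtain squared moduli. We use both devices. What we add is the online argument and its application to nonlinear gates. For depth two, our contribution is only determinism and the mistake-bound model, which is strictly harder than PAC learning if one-way functions exist [Blu94]. Faster PAC algorithms are known for functions of few halfspaces [APS26] and for intersections of low-weight halfspaces [PV26].

### 1.1 Our techniques and results

Section 3 gives our main tool, Lemma 3.1. It learns any function that is sign-represented, with small total weight, by phases that can be cancelled through repeated pairing. Pairing along the blocks of a communication game gives the discrepancy theorem (Theorem 1) and linear savings for depth-three circuits of constant bottom fan-in (Theorem 2). Pairing by subtraction gives subexponential time at depth two (Theorem 3). In particular, intersections of $\mathrm{poly}(n)$ linear threshold functions (LTFs) with arbitrary weights are exactly learnable in time $2^{O(n/\log\log n)}$.

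Section 4 extends the restriction method of [ST17]. We partition the cube in many directions at once, and require only that most points lie in a simple subcube in *some* direction. Together with Lemma 3.1, this handles two layers of counting gates above $\mathsf{AC}^0$, up to size $n^{c\log n}$ for a constant $c>0$ depending on the depth (Theorem 4). Together with shrinkage, it handles subcubic de Morgan formulas (Theorem 5).

Section 5 gives the conditional negative result for monotone classes.

## 2 Preliminaries

**The learning model.** Targets are functions $f:\{0,1\}^n\to\{-1,1\}$. We use exact learning from equivalence queries, or equivalently the mistake-bound model [Ang88, Lit88]. The learner holds a hypothesis $h$. As long as $h\ne f$, an adversary supplies a point where they differ, and the learner updates $h$. None of our algorithms uses membership queries.

Hypotheses are programs with tables, run on a random access machine. As in [CFPS26], we charge for evaluating them. Suppose that a learner makes fewer than $Q$ mistakes, and needs time at most $\tau$ to evaluate its hypothesis at any point and update it. Its running time is then $Q\tau$ plus any preprocessing. The standard conversion [Ang88] gives a distribution-free PAC learner with an extra factor of $O(\varepsilon^{-1}\log(Q/\delta))$.

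A randomized learner must meet its bounds, for all counterexample sequences, with probability at least $2/3$ over its initial coins. Savings $\omega(\log n)$ are called *non-trivial*. Logarithms are to base two, and $e(\theta)=e^{2\pi i\theta}$.

**Phases and weight.** A *phase* is a function with values on the complex unit circle. Let $\Phi$ be a family of phases on $\{0,1\}^n$.

- A function $g$ has *weight* at most $W$ over $\Phi$ if it is a finite sum $\sum_\nu c_\nu\phi_\nu$ with $\phi_\nu\in\Phi$ and $\sum_\nu|c_\nu|\le W$.
- A Boolean function $f$ has *threshold weight* at most $W$ over $\Phi$ if some real-valued $g$ of weight at most $W$ satisfies $f(x)g(x)\ge1$ for all $x$. This forces $W\ge1$.

Let $\Phi_d$ be the family of phases $e(p(x))$, where $p$ is a real polynomial of degree at most $d$. It is closed under products, so weight over $\Phi_d$ is submultiplicative.

**Circuits.** The size of a circuit is its number of gates and wires, and we always take the size bound $S$ to be at least $n$. An $\mathsf{ANY}_u$ gate computes an arbitrary function of at most $u$ inputs, where $u\ge1$. A $\mathsf{GATE}$ computes an arbitrary symmetric function or an LTF with arbitrary real weights. Layers are listed starting from the output. Constant inputs and repeated wires are allowed, so $\mathsf{MAJ}$ includes AND and OR. In $\mathsf{AC}^0$ circuits, negations occur only at the inputs.

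### 2.1 Threshold circuits have small threshold weight

The next lemma is a standard Fourier expansion; compare [EH27] for $d=1$.

**Lemma 2.1.** *Suppose that every input to a $\mathsf{GATE}$ below is a $\{0,1\}$-valued polynomial of degree at most $d$.*

1. *A size-$S$ circuit $\mathsf{MAJ}\circ\mathsf{ANY}_u\circ\mathsf{GATE}$ has threshold weight $S^{O(u)}$ over $\Phi_d$.*
2. *A de Morgan formula with $s$ leaves, each a $\mathsf{GATE}$ of fan-in at most $S$, has threshold weight $(sS)^{O(\sqrt s)}$ over $\Phi_d$.*

*The implied constants are absolute.*

*Proof.* The output of a $\mathsf{GATE}$ is determined by an integer-valued polynomial $p(x)$ of degree at most $d$, with $|p(x)|\le P$. For a symmetric gate, $P\le S$. For an LTF we may take $P\le2^{O(S\log S)}$ [Mur71], and each output value corresponds to an interval of values of $p$.

Fourier expansion modulo $2P+1$ writes the indicator of either output value as
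$$\sum_{|j|\le P}c_j\,e\!\left(\frac{j\,p(x)}{2P+1}\right).$$
Always $|c_j|\le1$. For an interval, summing a geometric series gives $|c_j|\le1/(2|j|)$ when $j\ne0$. In both cases the indicator has weight $O(S\log S)$.

For part 1, each $\mathsf{ANY}_u$ gate $G_i\in\{-1,1\}$ is a signed sum of at most $2^u$ products of at most $u$ such indicators. It therefore has weight $S^{O(u)}$. Breaking ties towards $1$, take $g=1+2\sum_iG_i$.

For part 2, the formula is approximated to within $1/3$ by a polynomial of degree $O(\sqrt s)$ in its $\pm1$ leaf values [Rei11]. This polynomial has $(s+1)^{O(\sqrt s)}$ coefficients, each of magnitude at most $4/3$. Substitute the expansions of the leaves and multiply by $3/2$. $\square$

## 3 Learning via the discrepancy method

We first isolate the property of phases that the learner needs.

**Definition.** A *pairing scheme* for $\Phi$, of depth $a\ge1$ and with $K$ keys, consists of sets $\Omega_0=\{0,1\}^n,\Omega_1,\dots,\Omega_a$ and, for each $i<a$, two maps:

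- a map $\mathrm{key}_i$ on $\Omega_i$ that takes at most $K$ values;
- a map $\mathrm{merge}_i$ that sends any $z,z'\in\Omega_i$ with equal keys to an element of $\Omega_{i+1}$.

For every $\phi\in\Phi$ there must be phases $\phi_i$ on $\Omega_i$, with $\phi_0=\phi$ and $\phi_a\equiv1$, such that
$$\phi_{i+1}(\mathrm{merge}_i(z,z'))=\phi_i(z)\overline{\phi_i(z')}.\tag{1}$$
Elements and keys have $\mathrm{poly}(n)$ bits, and the maps take $\mathrm{poly}(n)$ time.

The maps do not depend on $\phi$. The learner never computes a phase.

**Lemma 3.1** (Learning from a pairing scheme). *Suppose that $\Phi$ has a pairing scheme of depth $a$ with $K$ keys, and let $B=\lceil8W\rceil$. There is a deterministic learner that makes fewer than $KB^{2^a}$ mistakes on any target of threshold weight at most $W$ over $\Phi$. On any target whatsoever, each trial takes time $\mathrm{poly}(n)\cdot B^{3\cdot2^a}$. The total time is therefore at most*
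$$\mathrm{poly}(n)\cdot K\cdot(9W)^{2^{a+2}}.$$

*Proof.* Put
$$b_i=B^{2^{i+1}},\qquad w_0=1,\qquad w_{i+1}=w_ib_i.$$

**The data structure.** An *item* of level $i$ is a pair $(z,s)\in\Omega_i\times\{-1,1\}$. An *address* is a triple $(i,\kappa,j)$, where $i<a$, $\kappa$ is a value of $\mathrm{key}_i$, and $j\in[w_i]$. Each address has one *open bin*, which holds fewer than $b_i$ items of level $i$. All bins start empty, and only the nonempty ones are stored.

**The hypothesis.** On input $x$, form lists $L_0,\dots,L_a$ as follows. The list $L_0$ has the single entry $(x,1)$. To form $L_{i+1}$, go through the entries of $L_i$. For the $j$-th entry $(z,s)$, and for each item $(z',s')$ in the open bin at address $(i,\mathrm{key}_i(z),j)$, append
$$(\mathrm{merge}_i(z,z'),\;ss').$$
By induction $|L_i|\le w_i$, so these addresses exist. Let $A(x)$ be the sum of the signs in $L_a$. Predict $1$ if $A(x)\ge0$, and $-1$ otherwise.

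**The update.** Given a counterexample $x$ with label $y$, first form all the lists. For every $i\le a$ and every entry $(z,s)$ of $L_i$, we say that this trial *creates* the level-$i$ item $(z,ys)$. If $i<a$ and the entry is the $j$-th of its list, insert the created item into the open bin at $(i,\mathrm{key}_i(z),j)$. A bin that reaches $b_i$ items is closed and replaced by an empty open bin.

The lists have total length at most $2w_a\le B^{2^{a+1}}$. With balanced search trees, each entry costs time $\mathrm{poly}(n,\log w_a)$. This gives the bound on the time per trial.

**The mistake bound.** Suppose that $T=KB^{2^a}=Kb_{a-1}$ counterexamples $(x_t,y_t)$ have been processed. Let $g$ witness the threshold weight of the target. Then $\sum_ty_tg(x_t)\ge T$, so some $\phi\in\Phi$ satisfies
$$\Big|\sum_ty_t\phi(x_t)\Big|\ge T/W\ge 8T/B.$$
Fix this $\phi$ and its phases $\phi_i$. Define
$$Z_i=\sum_{(z,s)}s\,\phi_i(z),$$
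where the sum is over all level-$i$ items created so far, with multiplicity.

Write $A_t$ for the function $A$ in trial $t$. Every trial is a mistake, so $y_tA_t(x_t)\le0$. Since $\phi_a\equiv1$,
$$Z_a=\sum_ty_tA_t(x_t)\le0.\tag{2}$$

We now prove by induction that
$$|Z_i|\ge8B^{-2^i}w_iT,\tag{3}$$
and that $\mathrm{Re}\,Z_i>0$ for $i\ge1$. The case $i=a$ contradicts (2). The case $i=0$ holds by the choice of $\phi$.

Assume (3) for some $i<a$. The level-$i$ items created in one trial have distinct indices $j$, so each bin receives at most one item per trial. Each new item is merged with exactly the items already in its bin. Hence the level-$(i+1)$ items correspond bijectively to the unordered pairs of level-$i$ items that share a bin, open or closed. The sign of each is the product of the signs of its pair.

For a level-$i$ bin $\beta$, let $Z_\beta$ be the sum of $s\,\phi_i(z)$ over its items. Let $T_i\le w_iT$ be the number of level-$i$ items. Expanding the squares and using (1) gives
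$$2\,\mathrm{Re}\,Z_{i+1}=\sum_\beta|Z_\beta|^2-T_i.\tag{4}$$

Level $i$ has at most $w_iT/b_i$ closed bins and at most $Kw_i$ open bins. Since $T\ge Kb_i$, it has at most $2w_iT/b_i$ bins in all. By Cauchy–Schwarz and (3),
$$\sum_\beta|Z_\beta|^2\ \ge\ \frac{b_i}{2w_iT}\,|Z_i|^2\ \ge\ \frac{b_i}{2w_iT}\cdot\frac{64\,w_i^2T^2}{b_i}\ =\ 32\,w_iT.$$
Substituting into (4),
$$\mathrm{Re}\,Z_{i+1}\ \ge\ \tfrac{31}{2}\,w_iT\ \ge\ 8w_iT\ =\ 8B^{-2^{i+1}}w_{i+1}T.$$
This completes the induction. $\square$

### 3.1 An application of Lemma 3.1: multiparty protocols and depth-three circuits

Fix disjoint blocks $I_1,\dots,I_k\subseteq[n]$. A *cylinder intersection* is a set $C_1\cap\dots\cap C_k\subseteq\{0,1\}^n$, where membership in $C_j$ does not depend on the variables in $I_j$. Define
$$\mathrm{disc}(f)=\min_\mu\max_C\Big|\sum_{x\in C}\mu(x)f(x)\Big|,$$
where $\mu$ ranges over distributions and $C$ over cylinder intersections.

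A $c$-bit number-on-forehead protocol partitions the cube into at most $2^c$ cylinder intersections [BNS92]. So if a randomized $c$-bit protocol computes $f$ with probability at least $1/2+\delta$ on every input, then $\mathrm{disc}(f)\ge2\delta\cdot2^{-c}$.

A *cylinder phase* is a product $\psi_1\cdots\psi_k$ of phases in which $\psi_j$ does not depend on the variables in $I_j$.

**Lemma 3.2.** *Let $\sigma\ge1$ be an integer, and suppose that $|I_j|\ge2^{j-1}\sigma$ for every $j$. Then the cylinder phases have a pairing scheme of depth $k$ with $2^{n-\sigma}$ keys. The same scheme works for $\Phi_{k-1}$.*

*Proof.* Shrinking the blocks only enlarges the family, so assume that $|I_j|=2^{j-1}\sigma$.

An element $z\in\Omega_i$ specifies two assignments to each of $I_1,\dots,I_i$, and one assignment to all other variables. Its key is obtained by deleting the assignment to $I_{i+1}$. The length of the key is
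$$n+(2^i-1)\sigma-2^i\sigma=n-\sigma.$$
To merge two elements with equal keys, record the key and both assignments to $I_{i+1}$, in order.

For $\omega\in\{0,1\}^i$, let $z^\omega\in\{0,1\}^n$ be the point that uses assignment number $\omega_j$ on $I_j$. Set
$$\phi_i(z)=\prod_{\omega\in\{0,1\}^i}\phi(z^\omega)^{(-1)^{|\omega|}}.$$
Then (1) holds. In $\phi_k$, the factor $\psi_j$ cancels between any two indices $\omega$ that differ only in coordinate $j$. Hence $\phi_k\equiv1$.

Finally, a monomial of degree at most $k-1$ misses some block. So every member of $\Phi_{k-1}$ is a cylinder phase. $\square$

**Theorem 1.** *Given disjoint blocks with $|I_j|\ge2^{j-1}\sigma$, the class of functions with $\mathrm{disc}(f)\ge\gamma$ is deterministically learnable from equivalence queries in time*
$$\mathrm{poly}(n)\cdot2^{n-\sigma}\cdot(9/\gamma)^{2^{k+2}}.$$
*If $|I_1|=\sigma$ and $\gamma\le1/2$, then every deterministic learner for this class can be forced to make $2^{n-\sigma}$ mistakes.*

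*Proof.* By the minimax theorem, some convex combination $g$ of functions $\pm\mathbf 1_C$ satisfies $f(x)g(x)\ge\gamma$ for all $x$. We can write $\mathbf 1_C=\prod_j(1+\psi_j)/2$, where $\psi_j$ is $\pm1$-valued and does not depend on $I_j$. So $\mathbf 1_C$ has weight at most $1$ over the cylinder phases, and $f$ has threshold weight at most $1/\gamma$. Now apply Lemmas 3.1 and 3.2.

For the lower bound, suppose that $f$ does not depend on $I_1$. Then $f^{-1}(1)$ and $f^{-1}(-1)$ are cylinder intersections, so $\mathrm{disc}(f)\ge1/2$. These functions shatter a set of $2^{n-\sigma}$ points. $\square$

For $k$ equal blocks of size $n/k$, the upper bound applies with $\sigma=\lfloor n/(k2^{k-1})\rfloor$.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following classes are deterministically learnable from equivalence queries in time $\mathrm{poly}(n)\cdot2^{n-n/2^{d+1}}$.*

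1. *Size-$S$ circuits $\mathsf{MAJ}\circ\mathsf{ANY}_u\circ\mathsf{GATE}\circ\mathsf{ANY}_d$, whenever $u\log S\le cn/8^d$.*
2. *For fixed $d$ and $\varepsilon>0$, de Morgan formulas with $n^{2-\varepsilon}$ leaves, each a polynomial-size circuit $\mathsf{GATE}\circ\mathsf{ANY}_d$.*

*Proof.* Take $k=d+1$ and
$$\sigma=\lfloor n/(2^k-1)\rfloor\ \ge\ n/2^k+n/4^k-1.$$
Choose any disjoint blocks of sizes $2^{j-1}\sigma$. By Lemma 2.1, the target has threshold weight at most $W$ over $\Phi_d$, where $\log(9W)\le n/(4\cdot8^k)$. This holds in part 1 if $c$ is small enough, and in part 2 for all large $n$. Thus $(9W)^{2^{k+2}}\le2^{n/4^k}$, and Lemmas 3.1 and 3.2 give the result. $\square$

Part 1 with $u=1$ covers depth-three majority circuits of bottom fan-in $d$. For constant $d$, it also covers intersections and majorities of $2^{c_dn}$ degree-$d$ polynomial threshold functions with arbitrary coefficients, for some $c_d>0$.

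### 3.2 Subexponential time at depth two

Linear phases have a much smaller pairing scheme. The decreasing block lengths below are taken from [KF15, EH27].

**Theorem 3.** *Size-$S$ circuits $\mathsf{MAJ}\circ\mathsf{ANY}_u\circ\mathsf{GATE}$ over the input literals are deterministically learnable from equivalence queries in time $2^{o(n)}$ if $u\log S=o(n)$. The time is $2^{O(n/\log\log n)}$ if $u\log S\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.*

*Proof.* Let $W=S^{O(u)}$ be the bound from Lemma 2.1 with $d=1$. Put
$$r=\frac{n}{\log(9W)},\qquad a=\Big\lfloor\tfrac12\log r\Big\rfloor,\qquad H=\sum_{i=0}^{a-1}\frac1{i+2}.$$
Then $r\to\infty$ and $H=\Omega(\log\log r)$. Partition $[n]$ into sets $J_0,\dots,J_{a-1}$ with $|J_i|\le\lceil n/((i+2)H)\rceil$.

For $i\ge1$, let $\Omega_i$ consist of the vectors in $\mathbb Z^n$ that vanish on $J_0,\dots,J_{i-1}$ and have entries of magnitude at most $2^i$. The key at level $i$ is the restriction to $J_i$, and merging is subtraction. The number of keys is at most $2^{(i+2)|J_i|}\le2^{n/H+a+1}$.

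For $\phi(x)=e(\theta_0+\theta\cdot x)$, take $\phi_i(z)=e(\theta\cdot z)$ for $i\ge1$. Then (1) holds, and $\phi_a\equiv1$ because $\Omega_a=\{0\}$. Lemma 3.1 gives running time
$$\mathrm{poly}(n)\cdot2^{n/H+4n/\sqrt r}=2^{O(n/\log\log r)}.\qquad\square$$

## 4 Learning via restrictions in many directions

A restriction often simplifies a circuit only after a few more variables are fixed, and these variables depend on the input. We avoid having to find them by trying many sets of free variables.

For $\Gamma\subseteq[n]$, let $f_{\Gamma,x}$ be the function of the variables in $\Gamma$ obtained by fixing all other variables as in $x$.

**Lemma 4.1** (Learning in many directions). *Let $\Gamma_1,\dots,\Gamma_R\subseteq[n]$ be given, with $R\le2^n$. Suppose that a deterministic learner for a class $\mathcal D$ makes fewer than $Q_j$ mistakes on targets over $\Gamma_j$, and takes time at most $\tau$ per trial on any target. Suppose also that for all but $\alpha2^n$ points $x$, some $j$ has $f_{\Gamma_j,x}\in\mathcal D$. Then $f$ can be learned with at most*
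$$\sum_j2^{n-|\Gamma_j|}Q_j+\alpha2^n$$
*mistakes, and with time $\mathrm{poly}(n)\cdot(R+\tau)$ per trial.*

*Proof.* Keep one copy of the learner for each $j$ and each subcube with free variables $\Gamma_j$. A copy is created when it is first updated, and it *retires* after $Q_j$ mistakes.

On input $x$, consider the $R$ copies whose subcubes contain $x$, and predict with the first one that has not retired. After a mistake, update only that copy. If all $R$ copies have retired, use a table of memorized points, with default value $1$.

Every point passed to a copy is a counterexample to that copy's hypothesis. So a copy whose subfunction lies in $\mathcal D$ never retires, and the table is used on at most $\alpha2^n$ points. The copies account for at most $\sum_j2^{n-|\Gamma_j|}Q_j$ mistakes. $\square$

Below, a *$p$-random subset* keeps each element independently with probability $p$.

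### 4.1 Two layers of counting gates above $\mathsf{AC}^0$

We use the following consequence of Håstad's multi-switching lemma [Hås14].

**Fact 4.2** ([ST17, Corollary 3.2]). *Let $f$ be a size-$S$ circuit consisting of an arbitrary gate $G$ above $\mathsf{AC}^0$ circuits of depth $D$. Let $\Lambda$ be a $p$-random subset of $[n]$, where $p=\frac1{48}(48\log S)^{-(D-1)}$, and let $x$ be uniform. For any $t\ge1$, except with probability $DS2^{-t}$, the function $f_{\Lambda,x}$ has a decision tree of depth at most $2^Dt$ in which each leaf computes $G$ applied to decision trees of depth at most $\log S$.*

We follow this by a second restriction that reduces the degree below the number of players, as in the lower bounds of [RW93, Vio07, LS11].

**Theorem 4.** *For every depth $D$ there is a constant $C$ with the following property. Let $s=n/2^{C\sqrt{\log S}}$, and suppose that $1\le u\le s$. Then size-$S$ circuits $\mathsf{MAJ}\circ\mathsf{ANY}_u\circ\mathsf{GATE}\circ\mathsf{AC}^0$, with $\mathsf{AC}^0$ part of depth $D$, are learnable from equivalence queries in randomized time $\mathrm{poly}(n)\cdot2^{n-s}$.*

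Thus $s=n^{1-o(1)}$ for polynomial size, and $s\ge\sqrt n$ for $S\le n^{(\log n)/(4C^2)}$.

*Proof.* **Parameters.** Let $p$ be as in Fact 4.2, and set
$$k=\big\lceil\sqrt{\log S}\,\big\rceil+1,\qquad q=\frac1{2S^{2/k}\log S},\qquad\eta=\frac1{16(2^D+k)},$$
$$\mu=\eta qpn,\qquad t=\lfloor\mu/2^{k+1}\rfloor.$$
Then $\mu/2^{k+1}=n/2^{O_D(\sqrt{\log S})}$. Let $W=S^{O(u)}$ be the bound from Lemma 2.1. For $C$ large enough, the assumption $1\le u\le s$ gives
$$(9W)^{2^{k+2}}\le2^{t/8},\qquad10(DS+1)\le2^{t/8},\qquad s\le t/2.\tag{5}$$

The learner draws a $p$-random set $\Lambda\subseteq[n]$ and a $q$-random set $\Lambda'\subseteq\Lambda$. It then draws $R=\lceil(n+5)2^{t/8}\rceil$ independent $\eta$-random sets $\Gamma_1,\dots,\Gamma_R\subseteq\Lambda'$.

**Most points have few obstructing variables.** Let $x$ be uniform, and apply Fact 4.2 with $G$ equal to the top three layers of the circuit. Suppose that its conclusion holds, and consider the leaf reached by $x$. This leaf has at most $S$ decision trees. Together they have at most $S^2$ paths, each with at most $\log S$ variables. All of this is determined before $\Lambda'$ is drawn.

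Call a set of $k$ variables *live* if it lies on one of these paths and is contained in $\Lambda'$. There are at most $S^2(\log S)^k$ candidates. The probability that $t$ pairwise disjoint candidates are live is therefore at most
$$\big(S^2(q\log S)^k\big)^t\le2^{-t}.$$

Call $x$ *good* if the conclusion of Fact 4.2 holds and there are no $t$ pairwise disjoint live sets. By Markov's inequality and (5), with probability at least $0.9$ over $\Lambda$ and $\Lambda'$, all but a $2^{-7t/8}$ fraction of points are good.

For good $x$, let $H(x)$ consist of the variables queried on the way to its leaf, together with the union of a maximal disjoint family of live sets. Then $|H(x)|\le(2^D+k)t$.

Suppose that $\Gamma_j$ avoids $H(x)$. Then the whole $\Gamma_j$-subcube through $x$ reaches the same leaf. By maximality, every path at that leaf has at most $k-1$ variables in $\Gamma_j$. So on this subcube every input to $G$ is a polynomial of degree at most $k-1$. By Lemma 2.1, $f_{\Gamma_j,x}$ has threshold weight at most $W$ over $\Phi_{k-1}$.

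**Some direction avoids them.** Each $\Gamma_j$ avoids $H(x)$ with probability at least
$$(1-\eta)^{|H(x)|}\ge2^{-2\eta|H(x)|}\ge2^{-t/8}.$$
Hence, except with probability $2^ne^{-(n+5)}<0.01$, every good point has such a direction.

Each $|\Gamma_j|$ is binomial with mean $\mu\ge8t$, and $R\le2^{t/4}$ by (5). By a Chernoff bound, except with probability $Re^{-\mu/8}<0.01$, every $\Gamma_j$ has size at least $\mu/2\ge2^kt$.

**Running time.** Apply Lemma 3.2 inside each $\Gamma_j$ with $\sigma=t$. By Lemma 3.1 and (5), we may take $Q_j\le2^{|\Gamma_j|-7t/8}$ and $\tau\le\mathrm{poly}(n)\cdot2^{t/8}$. Lemma 4.1 then gives $\mathrm{poly}(n)\cdot2^{n-3t/4}$ mistakes, with time $\mathrm{poly}(n)\cdot2^{t/8}$ per trial. The total is $\mathrm{poly}(n)\cdot2^{n-5t/8}\le\mathrm{poly}(n)\cdot2^{n-s}$. $\square$

### 4.2 De Morgan formulas of subcubic size

Let $L(g)$ be the least number of leaves in a de Morgan formula for $g$, with $L(g)=0$ for constants. We use four known results. In the first two, $C_0$ is an absolute constant.

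**Fact 4.3.**

1. *(Shrinkage [Hås98, Tal14].) For $q$-random $\Lambda$ and uniform $x$, we have $\mathbb E\,L(g_{\Lambda,x})\le C_0\big(q^2L(g)+q\sqrt{L(g)}\big)$.*
2. *(Decomposition [IMZ12, Tal14].) For every integer $\ell\ge1$, the function $g$ is a read-once de Morgan formula in functions $g_1,\dots,g_m$, where $L(g_i)\le\ell$ and $m\le C_0L(g)/\ell+1$.*
3. *(Finner's inequality [Fin92].) Let $X_1,\dots,X_m\ge0$ be functions of independent random variables, each of which affects at most $\Delta$ of them, where $\Delta\ge1$. Then $\mathbb E\prod_iX_i^{1/\Delta}\le\prod_i(\mathbb EX_i)^{1/\Delta}$.*
4. *(Amortized halving [ST17, Lemma 4.3].) For a class of $N$ functions on $M$ points, after one preprocessing step of time $M^{O(\log N)}$, each run of the halving algorithm takes time $\mathrm{poly}(\log N,\log M)$. It makes at most $\log N$ mistakes on members of the class.*

We need shrinkage with exponentially small failure probability, for a set of free variables chosen without seeing the formula. As in [IMZ12, KRT13], frequently occurring variables are treated separately.

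**Lemma 4.4.** *There is an absolute constant $C_1$ such that the following holds. Let $\ell,t\ge1$ be integers and let $q=\ell^{-1/2}$. Every function $g$ has a set $H(g)$ of at most $t\ell^2$ variables such that, for $q$-random $\Lambda$ and uniform $x$,*
$$\Pr\big[L(g_{\Lambda\setminus H(g),\,x})>C_1(L(g)/\ell+1)\big]\le e^{-t}.$$

*Proof.* Decompose $g$ into $g_1,\dots,g_m$, and put $\Delta=m/(t\ell)$. Let $H(g)$ be the set of variables that occur in more than $\Delta$ of the $g_i$. Then $|H(g)|\le m\ell/\Delta=t\ell^2$. If $\Delta<1$, the restricted function is constant, so assume that $\Delta\ge1$.

Condition on the values of $x$ on $H(g)$, and let $Y_i=L((g_i)_{\Lambda\setminus H(g),\,x})$. Then $0\le Y_i\le\ell$, and $\mathbb EY_i\le2C_0$ by shrinkage. Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb Ee^{Y_i/\ell}\le e^{4C_0/\ell}$.

Each remaining variable affects at most $\Delta$ of the $Y_i$. Using $\Delta\ell=m/t$, Finner's inequality gives
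$$\mathbb E\exp\Big(\frac tm\sum_iY_i\Big)\le e^{4C_0t}.$$
Hence $\sum_iY_i\le(4C_0+1)m$ except with probability $e^{-t}$. The outer formula is read-once, so the restriction of $g$ has size at most $\sum_iY_i$. $\square$

**Theorem 5.** *For every fixed $\varepsilon\in(0,1)$, de Morgan formulas with at most $n^{3-\varepsilon}$ leaves are learnable from equivalence queries in randomized time $\mathrm{poly}(n)\cdot2^{n-n^{\varepsilon/16}}$.*

*Proof.* Implied constants may depend on $\varepsilon$, and $n$ is large. Set
$$r=\lceil64/\varepsilon\rceil,\qquad\ell=\big\lceil n^{(2-\varepsilon/2)/r}\big\rceil,\qquad q=\ell^{-1/2},\qquad t=\big\lceil n^{\varepsilon/16}\big\rceil.$$
The learner draws independent $q$-random sets $\Lambda_1,\dots,\Lambda_r\subseteq[n]$. Their intersection $\Lambda$ has size $\Theta(n^{\varepsilon/4})$ with probability $1-o(1)$. The learner then picks $R=\lfloor|\Lambda|/t\rfloor=\Theta(n^{3\varepsilon/16})$ disjoint sets $\Gamma_j\subseteq\Lambda$, each of size $t$.

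For the analysis, let $x$ be uniform. Put $V_0=[n]$ and $f_0=f$, and define
$$V_i=(V_{i-1}\cap\Lambda_i)\setminus H(f_{i-1}),\qquad f_i=f_{V_i,x}.$$
The first $i-1$ steps examine $x$ only outside $V_{i-1}$. So, conditioned on those steps, Lemma 4.4 applies to step $i$. Except with probability $re^{-t}$, we obtain
$$L(f_r)\le s,\qquad\text{where }s=O\big(n^{3-\varepsilon}/\ell^r+1\big)=O(n^{1-\varepsilon/2}).$$
By Markov's inequality, with probability at least $0.9$ over the sets $\Lambda_i$, this holds for all but a $10re^{-t}$ fraction of points $x$.

For every $x$ we have $|\Lambda\setminus V_r|\le rt\ell^2=O(n^{\varepsilon/8})<R$. Hence some $\Gamma_j$ lies inside $V_r$, and for this $j$ we have $L(f_{\Gamma_j,x})\le L(f_r)$.

Let $\mathcal D$ be the class of $t$-variable functions of formula size at most $s$. Then $\log|\mathcal D|=O(s\log n)$. Listing $\mathcal D$ and preprocessing it for the halving algorithm takes time $2^{O(ts\log n)}=2^{o(n)}$. A copy with no consistent function left predicts $1$. Lemma 4.1 now applies with $Q_j,\tau\le\mathrm{poly}(n)$ and $\alpha=10re^{-t}$. The total time is $\mathrm{poly}(n)\cdot2^{n-t}$. $\square$

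## 5 A barrier for monotone classes

The remaining classes listed in [ST17] are monotone circuits of polynomial size and monotone formulas of small depth. Strong lower bounds are known for both. Nevertheless, Berkowitz's slice functions [Ber82] and the argument of Razborov and Rudich [RR97] show that non-trivial savings are unlikely.

Call a pseudorandom function family with key and input length $\kappa$ *subexponentially secure* if it fools oracle circuits of size $2^{\kappa^\delta}$, for some $\delta\in(0,1)$.

**Proposition 5.1.** *If subexponentially secure pseudorandom functions exist in $\mathsf{P/poly}$, then for some $c$, monotone circuits of size $n^c$ cannot be exactly learned with non-trivial savings, even with randomness and membership queries. If they exist in $\mathsf{NC}^1$, the same holds for monotone fan-in-two formulas of depth $c\log n$.*

*Proof.* We use $\{0,1\}$ outputs. For $0\le j\le n$, let $f^{(j)}(x)$ equal $0$ if $|x|<j$, equal $f(x)$ if $|x|=j$, and equal $1$ if $|x|>j$. Let $\mathrm{Th}_j$ test whether at least $j$ of its inputs are $1$. It has monotone formulas of depth $O(\log n)$ [AKS83].

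Take a circuit for $f$ and push its negations to the inputs. Replace each $\neg x_i$ by $\mathrm{Th}_j$ applied to the other $n-1$ variables. The resulting monotone circuit $f'$ agrees with $f$ when $|x|=j$, so
$$f^{(j)}=\mathrm{Th}_{j+1}\vee(\mathrm{Th}_j\wedge f').$$
This construction preserves polynomial size and logarithmic depth.

Suppose that the monotone class is learnable with non-trivial savings for every $c$. Run one learner for each $f^{(j)}$, restarting it up to $O(\log n)$ times if it exceeds its bounds. On input $x$, predict with learner $|x|$. A counterexample for $f$ is a counterexample for that learner, and a membership query to $f^{(j)}$ needs at most one query to $f$. So the corresponding non-monotone class is learnable with non-trivial savings.

Now restrict the pseudorandom function to $n=\lceil\kappa^{\delta/2}\rceil$ input bits. It has size $\mathrm{poly}(n)$, and in the second case depth $O(\log n)$. Given a truth table, simulate the learner on it in time $2^{O(n)}$, and accept if the learner succeeds within its bounds. Pseudorandom tables are accepted with probability at least $2/3$. For fixed coins, an accepted table is determined by the $o(2^n)$ bits of answers that the learner receives. So a random table is accepted with probability $o(1)$, which contradicts security. $\square$

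## 6 Conclusion

The multiparty discrepancy method yields deterministic learning from equivalence queries alone, for the circuit classes to which it is classically applied. Our algorithms stay within the range of known lower bounds, and we prove no new ones. Three questions remain.

- Theorem 1 is tight for geometrically growing blocks. For $k$ equal blocks, the shattering argument allows savings up to $n/k$, while we achieve about $n/(k2^{k-1})$. Can this gap be narrowed without membership queries?
- The output gate in Theorems 2–4 is a majority, so its weights count towards the size. Can polynomial-size $\mathsf{LTF}\circ\mathsf{MAJ}$ circuits with arbitrary top weights be learned with non-trivial savings?
- We do not obtain linear savings for polynomial-size $\mathsf{AC}^0$ of depth four or more. Is there a pairing scheme that extends [CFPS26] to these depths?
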